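\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On the Exact Worst-Case Condition Number of the Two-Sided L-BFGS Inverse Hessian Approximation Matrix and the Cost of Skipped Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-Sided L-BFGS stores a curvature pair only if it lies in an envelope $[\epsilon,M]$, which keeps the condition number of the inverse Hessian approximation bounded. With memory depth $m$ and $K=M/\epsilon$, the best earlier bound we know of is about $(m+1)K^{m+1}$. We determine the optimal bound: it equals $(\sqrt{K^m}+\sqrt{K^m-1})^2$, which is less than $4K^m$. For every $m$, every envelope and every dimension $n\ge3$, this value is attained by a run with exact line searches on a smooth strongly convex function. We then show that exponential growth in $m$ requires skipped updates. If skipping interrupts the accepted pairs at most $d$ times per memory window, then under strong Wolfe line searches the condition number is at most $(2mK)^{O(d+\log(m+1))}$, while $K^{d+1}$ can occur for each $d<m$. In particular, the condition number is quasi-polynomial in the memory depth for standard L-BFGS on smooth strongly convex functions, and for Two-Sided L-BFGS on any differentiable function if the memory is cleared at each skip.
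\end{abstract}

\section{Introduction}

A quasi-Newton method minimizes a differentiable function $f:\mathbb{R}^n\to\mathbb{R}$ by the iteration
\[
x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-H_kg_k,\qquad g_k=\nabla f(x_k),
\]
in which $H_k\succ0$ stands in for the inverse Hessian. The matrix is learned from the pairs $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$. Given a pair with $y^Ts>0$, the BFGS update of $H$ is
\begin{equation}\label{eq:H}
H_+=V^THV+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}.
\end{equation}
In terms of $B=H^{-1}$ it reads
\begin{equation}\label{eq:B}
B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts},\qquad \det B_+=\frac{y^Ts}{s^TBs}\det B.
\end{equation}
The update preserves positive definiteness and is unchanged when $s$ and $y$ are multiplied by a common factor. Step lengths are required to meet the \textit{strong Wolfe conditions}
\begin{equation}\label{eq:wolfe}
f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|,
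\end{equation}
with $0<c_1<c_2<1$. See \citet{NW06} for these facts. All norms below are Euclidean or spectral, and $n\ge2$.

\subsection{Limited-Memory BFGS (L-BFGS)}

L-BFGS [\citet{LN89}] keeps at most $m\ge1$ pairs. Its matrix $H_k$ is obtained by applying \eqref{eq:H} to a seed $\gamma_kI$ with the stored pairs, oldest first. We attach two curvatures to each pair,
\[
a=\frac{y^Ts}{\|s\|^2},\qquad b=\frac{\|y\|^2}{y^Ts},
\]
so that $a\le b$ by the Cauchy-Schwarz inequality. The oblique projection $V$ has $\|V\|^2=b/a$. Hence \eqref{eq:H} and \eqref{eq:B} give the familiar estimates
\begin{equation}\label{eq:crude}
\|H_+\|\le\frac{b\|H\|+1}{a},\qquad \|B_+\|\le\|B\|+b.
\end{equation}

\subsection{Oren-Spedicato Scaling and Conditioning}

The usual seed is the Oren-Spedicato (OS) scaling [\citet{OS76}], which takes $\gamma_k=1/b$ for the newest stored pair. We measure the resulting matrix in two equivalent ways.

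\begin{definition}[Condition Number and Kantorovich Ratio]
For a symmetric matrix $A\succ0$, let
\[
\kappa(A)=\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)},\qquad \chi(A)=\frac{(\kappa(A)+1)^2}{4\kappa(A)}.
\]
\end{definition}

\noindent
Both are invariant under inversion and positive scaling, and $\kappa=(\sqrt\chi+\sqrt{\chi-1})^2$. In particular, $\chi\le\kappa<4\chi$.

\subsection{Contributions}

Building on the cautious update rule of \citet{LF01}, \citet{Li26a} proposed \textit{Two-Sided L-BFGS}, which stores a pair only when
\begin{equation}\label{eq:env}
a\ge\epsilon\quad\text{and}\quad b\le M.
\end{equation}
Throughout, $0<\epsilon<M$ and $K=M/\epsilon$. Theorem 6 of that paper bounds $\kappa(H_k)$ by a constant that grows exponentially with $n$ and exceeds $e^{m/\epsilon}((n+m)K)^m$. \citet{Li26b} removes the dependence on $n$, with a constant that exceeds $e^{m/\epsilon}(3mK)^m$.

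Dimension-free bounds had also been obtained for related methods. \citet{GGR16} bound $\|H_k\|$ by a multiple of $(1+\sqrt K)^{2m}$ for block updates. \citet[Lemma 4.1]{Man24} uses a two-sided test like \eqref{eq:env} and has a bound that contains the factor $(5K)^m$. The strongest result we know of is due to \citet[Lemma 4]{ZHT18}. For OS-scaled L-BFGS with pairs generated by matrices with spectrum in $[\epsilon,M]$, they show
\begin{equation}\label{eq:zht}
\kappa(H_k)\le(m+1)\frac{K^{m+2}}{K-1}.
\end{equation}
All of these bounds are exponential in $m$, and none uses the fact that each step is generated by the current matrix. Our contributions are the following.

\begin{itemize}
\item \textbf{The Exact Worst Case:} In \S3 we prove
\[
\kappa(H_k)\le\big(\sqrt{K^m}+\sqrt{K^m-1}\big)^2
\]
and construct a run of the algorithm that attains equality whenever $n\ge3$. This improves \eqref{eq:zht} by a factor greater than $(m+1)K/4$, and no smaller bound in terms of $n\ge3$, $m$, $\epsilon$ and $M$ exists.

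\item \textbf{A Quasi-Polynomial Bound When Skips Are Rare:} In \S4 we replace the exponent $m$ by $O(d+\log(m+1))$, with base $5(m+1)K$, where $d$ counts the interruptions by skipped pairs in a memory window. The linear dependence of the exponent on $d$ is necessary. The case $d=0$ includes standard L-BFGS on smooth strongly convex functions.

\item \textbf{The Sharp Angle Bound:} In \S5 we deduce that the angle $\theta_k$ between $p_k$ and $-g_k$ satisfies $\cos^2\theta_k\ge K^{-m}$. This too is attained.
\end{itemize}

\section{Two-Sided L-BFGS}

We analyze the method of \citet{Li26a} without modification.

\begin{algorithm}[H]
\caption{Two-Sided L-BFGS}\label{alg}
\begin{algorithmic}
\Require $x_0$, memory depth $m$, tolerance $\tau>0$, envelope $[\epsilon,M]$
\State Start with an empty buffer, $\gamma=1$ and $k=0$.
\While{$\|g_k\|>\tau$}
\State Set $p_k=-H_kg_k$, where $H_k$ is defined by $\gamma I$ and the buffer.
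\State Set $x_{k+1}=x_k+\alpha_kp_k$ with $\alpha_k>0$ satisfying \eqref{eq:wolfe}.
\If{$(s_k,y_k)$ satisfies \eqref{eq:env}} \Comment{accept; otherwise skip}
\State Store $(s_k,y_k)$, and discard the oldest pair if there are more than $m$.
\State $\gamma\gets y_k^Ts_k/\|y_k\|^2$
\EndIf
\State $k\gets k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\noindent
\textbf{Remark} A skipped step changes the gradient but leaves the matrix as it was. The next stored step can therefore point in a direction unrelated to the last stored pair. The example in \S3 exploits this freedom, and \S4 shows that it is indispensable for exponential growth.

\section{Exact Upper Bound on the Condition Number}

\citet{BN89} control the BFGS update through the potential $\tr B-\ln\det B$. Up to the constant $n$, this is the sum of
\[
\omega(t)=t-1-\ln t\ge0
\]
over all eigenvalues of $B$. We show that the bound on its increase survives when only the two extreme eigenvalues are kept. For $B\succ0$, put
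\[
\lambda(B)=\min\{1,\lambda_{\min}(B)\},\quad \Lambda(B)=\max\{1,\lambda_{\max}(B)\},\quad \Phi(B)=\omega(\lambda(B))+\omega(\Lambda(B)).
\]
Since $\ln t\le t-1$, this potential dominates the Kantorovich ratio:
\begin{equation}\label{eq:chiPhi}
\ln\chi(B)\le2\ln\frac{\lambda+\Lambda}{2}-\ln(\lambda\Lambda)\le\Phi(B).
\end{equation}

\begin{lemma}[Two-Eigenvalue Trace-Determinant Lemma]\label{lem:pot}
For every $B\succ0$ and every pair with $y^Ts>0$,
\[
\Phi(B_+)\le\Phi(B)+b-1-\ln a.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the class of symmetric positive definite matrices with at most one eigenvalue above $1$ and at most one below $1$, counted with multiplicity. We first show that, in every dimension,
\begin{equation}\label{eq:dual}
\Phi(B)=\max_{Q\in\mathcal Q}F(B,Q),\qquad F(B,Q)=\tr((I-Q)B)+\ln\det Q.
\end{equation}
If $Q$ has orthonormal eigenvectors $u_i$ and eigenvalues $q_i$, then
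\[
F(B,Q)=\sum_i\big[(1-q_i)u_i^TBu_i+\ln q_i\big].
\]
Terms with $q_i=1$ vanish. We have $(1-q)t+\ln q\le\omega(t)$ for $q,t>0$, with equality at $q=1/t$. So a term with $q_i<1$ is at most $\omega(\Lambda(B))$, and a term with $q_i>1$ is at most $\omega(\lambda(B))$. Thus $F(B,Q)\le\Phi(B)$. For equality, give $Q$ the eigenvalue $1/\lambda$ on a bottom eigenvector of $B$ if $\lambda<1$, the eigenvalue $1/\Lambda$ on a top eigenvector if $\Lambda>1$, and the eigenvalue $1$ elsewhere.

Now scale the pair and rotate coordinates so that $s$ is the last coordinate vector. Then $y^Ts=a$ and
\[
B_+=\begin{pmatrix}C&0\\0&0\end{pmatrix}+\frac{yy^T}{a},
\]
where $C$ is the Schur complement of the last diagonal entry of $B$. As $C^{-1}$ is a principal submatrix of $B^{-1}$, the spectrum of $C$ lies in $[\lambda_{\min}(B),\lambda_{\max}(B)]$. Hence $\Phi(C)\le\Phi(B)$.

Take $Q\in\mathcal Q$. Its leading $(n-1)\times(n-1)$ block $Q'$ belongs to $\mathcal Q$ by Cauchy interlacing. Put $\sigma=\det Q/\det Q'=1/(s^TQ^{-1}s)$. The Cauchy-Schwarz inequality gives $y^TQy\ge a^2\sigma$. Therefore
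\[
F(B_+,Q)=F(C,Q')+b-\frac{y^TQy}{a}+\ln\sigma\le\Phi(B)+b-a\sigma+\ln\sigma\le\Phi(B)+b-1-\ln a.
\]
Maximizing over $Q$ and using \eqref{eq:dual} finishes the proof.
\end{proof}

\noindent
After normalization, each stored pair will cost at most $\ln K$. It remains to show that the OS seed adds nothing to the final bound.

\begin{theorem}[Optimal Upper Bound on $\kappa(H_k)$]\label{thm:upper}
For any objective function, if the matrix $H_k$ of Algorithm \ref{alg} is built from $r\le m$ pairs, then $\chi(H_k)\le K^r$. Consequently,
\begin{equation}\label{eq:main}
\kappa(H_k)\le\big(\sqrt{K^m}+\sqrt{K^m-1}\big)^2<4K^m,\qquad\forall k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
The case $r=0$ is trivial. Otherwise number the stored pairs $1,\dots,r$, with curvatures $a_j,b_j$. Dividing every $y_j$ by $\max_ib_i$ only rescales $H_k$, so we may assume
\[
1/K\le a_j\le b_j\le1,\qquad\max_jb_j=1.
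\]
Write $b=b_r$. Let $B^{(0)}=bI,B^{(1)},\dots,B^{(r)}=H_k^{-1}$ be the successive updates. By Lemma \ref{lem:pot},
\begin{equation}\label{eq:penult}
\Phi(B^{(r-1)})\le\omega(b)+(r-1)\ln K.
\end{equation}

Suppose first that $b\ge1/4$. One more use of the lemma gives
\[
\Phi(B^{(r)})\le r\ln K+2(b-1)-\ln b.
\]
The convex function $2(b-1)-\ln b$ is negative at $1/4$ and zero at $1$. So $\Phi(B^{(r)})\le r\ln K$, and \eqref{eq:chiPhi} gives the claim.

Suppose next that $b<1/4$. Then $r\ge2$ and $K>4$. Put $X=K^{r-1}$, $\lambda=\lambda(B^{(r-1)})$ and $\Lambda=\Lambda(B^{(r-1)})$. Applying \eqref{eq:crude} to the last update gives
\[
\kappa(H_k)\le K\Big(\frac b\lambda+1\Big)(\Lambda+b).
\]
Exponentiating \eqref{eq:penult} gives $b/\lambda\le X\Lambda e^{1+b-\Lambda}$. With $z=\Lambda+b/2$ we have $\Lambda(\Lambda+b)\le z^2$ and $z^2e^{-z}\le4e^{-2}$, so
\[
\frac b\lambda(\Lambda+b)\le Xe^{1+3b/2}z^2e^{-z}\le4e^{-5/8}X<\frac52X.
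\]
The second estimate in \eqref{eq:crude} also gives $\Lambda+b\le r-1+2b<r\le X/2$, because $X\ge4^{r-1}$. Hence $\kappa(H_k)\le3K^r$, and
\[
4\chi(H_k)=\kappa(H_k)+2+\kappa(H_k)^{-1}\le3K^r+3\le4K^r.\qedhere
\]
\end{proof}

\noindent
\textbf{Remark} We have not used Lemma 5 of \citet{Li26a}, a trace-determinant inequality for $H$, because it fails as printed. For $H=I$, $s=(1,0)^T$ and $y=(1,1)^T$, it asserts $\tr H_+-\ln\det H_+\le2$, whereas the value is $3$. The condition number bound stated in that paper is still true, since its constant exceeds $4K^m$.

\begin{theorem}[Attainment of the Upper Bound]\label{thm:lower}
Let $n\ge3$, and fix any $m$, $\epsilon<M$, $\tau$ and $c_1<c_2$. There are a strongly convex $C^\infty$ function with Lipschitz gradient and a run of Algorithm \ref{alg} on it whose first $3m$ steps are exact line searches. Among these steps, precisely those numbered $0,3,\dots,3m-3$ are accepted, and
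\[
\chi(H_{3j+1})=K^{j+1}\quad(0\le j<m),\qquad\cos^2\theta_{3m}=K^{-m}.
\]
In particular, the first inequality in \eqref{eq:main} is an equality at $k=3m-2$.
\end{theorem}

\begin{proof}
We construct the pairs, then the iterates, then the function. Prescribing a trajectory and interpolating afterwards is a standard way to build BFGS examples (cf.\ \citet{Dai02}).

\smallskip\noindent\textit{The pairs.} Put $\nu=\sqrt{K-1}$ and $r_j=\sqrt{1-K^{-j}}$. Starting from $A_0=I$, we construct matrices $A_j$ with eigenvalues $1-r_j,1+r_j,1,\dots,1$. Given $A_j$, write $r=r_j$ and choose orthonormal eigenvectors $e_-,e_+,\bar s_j$ for $1-r,1+r,1$. Set
\[
u_j=\sqrt{\tfrac{1+r}2}\,e_-+\sqrt{\tfrac{1-r}2}\,e_+,\qquad u'=-\sqrt{\tfrac{1+r}2}\,e_-+\sqrt{\tfrac{1-r}2}\,e_+.
\]
The pair $(\bar s_j,(\bar s_j+\nu u_j)/K)$ has $a=1/K$ and $b=1$. Through \eqref{eq:B} it updates $A_j$ to
\[
A_{j+1}=A_j-\bar s_j\bar s_j^T+\frac1K(\bar s_j+\nu u_j)(\bar s_j+\nu u_j)^T.
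\]
This matrix is the identity on the orthogonal complement of $\operatorname{span}\{e_-,e_+,\bar s_j\}$. On that span it has trace $3$ and determinant $K^{-j-1}$. From $(A_j-I)u'=ru_j$ and $u_j^Tu'=-r$ we get
\[
(A_{j+1}-I)(\nu u'-r\bar s_j)=r(\bar s_j+\nu u_j)-\frac{r(1+\nu^2)}K(\bar s_j+\nu u_j)=0.
\]
So one eigenvalue on the span is $1$. The other two have sum $2$ and product $K^{-j-1}$, and therefore equal $1\pm r_{j+1}$. This completes the induction and shows $\chi(A_j)=K^j$.

The pairs $(\bar s_j,\bar y_j)$ with $\bar y_j=\epsilon(\bar s_j+\nu u_j)$ have $a=\epsilon$ and $b=M$. When the buffer holds the first $j$ of them, $1\le j\le m$, the algorithm's matrix is $(MA_j)^{-1}$. When the buffer is empty, it is $A_0^{-1}$.

\smallskip\noindent\textit{The iterates.} Put $\bar g_j=-\epsilon\bar s_j$ for $j<m$. Let $e_1,e_2$ be unit eigenvectors of $A_m^{-1}$ for its extreme eigenvalues $h_1,h_2$, and put $\bar g_m=\sqrt{h_2}\,e_1+\sqrt{h_1}\,e_2$. The squared cosine between $\bar g_m$ and $A_m^{-1}\bar g_m$ is $4h_1h_2/(h_1+h_2)^2=K^{-m}$.

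As $n\ge3$, there is a unit vector $z_j$ orthogonal to $A_{j+1}^{-1}u_j$ and $A_{j+1}^{-1}\bar g_{j+1}$. For small $\delta>0$ and $0\le j<m$, define
\begin{align*}
g_{3j}&=\delta^{3j}\bar g_j,& s_{3j}&=\delta^{3j}\bar s_j,\\
g_{3j+1}&=\delta^{3j}\epsilon\nu u_j,& s_{3j+1}&=-\delta^{3j+1}A_{j+1}^{-1}u_j,\\
g_{3j+2}&=\delta^{3j+1}z_j,& s_{3j+2}&=-\delta^{3j+2}A_{j+1}^{-1}z_j.
\end{align*}
Also let $g_{3m}=\delta^{3m}\bar g_m$, $x_0=0$ and $x_{k+1}=x_k+s_k$. For every $k<3m$ we then have
\[
g_{k+1}^Ts_k=0,\qquad\Delta_k:=-g_k^Ts_k=y_k^Ts_k>0.
\]
The pair at step $3j$ is $\delta^{3j}(\bar s_j,\bar y_j)$ and is accepted. At the other steps, $a$ is a positive constant times $1/\delta$. For small $\delta$ these pairs have $b\ge a>M$ and are skipped. It follows that each $s_k$ is a positive multiple of $-H_kg_k$. Fix $\eta\in(c_1,1)$ and prescribe the values $f_0=0$, $f_{k+1}=f_k-\eta\Delta_k$. These data satisfy \eqref{eq:wolfe}.

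\smallskip\noindent\textit{The function.} Let $D_{ij}=f_i-f_j-g_j^T(x_i-x_j)$. For $i<j$,
\[
D_{ij}=\sum_{l=i}^{j-1}(\eta\Delta_l+g_j^Ts_l),\qquad
D_{ji}=(1-\eta)\Delta_i-\sum_{l=i+1}^{j-1}(\eta\Delta_l+g_i^Ts_l).
\]
The ratio $\Delta_l/(\|g_l\|\|s_l\|)$ does not depend on $\delta$. Let $\delta\to0$. In the first sum, $g_j^Ts_{j-1}=0$ and $\|g_j\|=o(\|g_l\|)$ for $l\le j-2$, so every term is eventually positive. In the second, $\|s_l\|=o(\|s_i\|)$ and $\|g_l\|=O(\|g_i\|)$, so the sum is $o(\Delta_i)$. We can thus fix $\delta$, and then $\mu>0$, such that $D_{ij}>\frac\mu2\|x_i-x_j\|^2$ for all $i\ne j$. The function
\[
\phi(x)=\max_{0\le j\le3m}\Big\{f_j+g_j^T(x-x_j)+\frac\mu2\|x-x_j\|^2-\frac\mu2\|x\|^2\Big\}
\]
is a maximum of affine functions, and only the $i$th is active near $x_i$. Convolve $\phi$ with an even $C^\infty$ probability density supported in a small ball about the origin. The result $\tilde\phi$ is smooth and convex, agrees with $\phi$ near every $x_i$, and has a bounded Hessian because $\phi$ is Lipschitz. Hence $f=\tilde\phi+\frac\mu2\|\cdot\|^2$ has the required regularity, with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. The line searches are exact since $g_{k+1}^Ts_k=0$.

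Finally, replace $f(x)$ by $c^2f(x/c)$ with $c$ large. This multiplies all iterates and gradients by $c$ and preserves the matrices, so the stopping test is not met at $x_0,\dots,x_{3m}$.
\end{proof}

\section{Upper Bound on the Condition Number When Skips Are Rare}

The run in Theorem \ref{thm:lower} skips between every two accepted pairs. We now show that the number of such interruptions governs the exponent.

\begin{definition}[Gap]
Stop a run of Algorithm \ref{alg} at any iteration, and number the pairs accepted so far $0,\dots,N-1$. An index $j\in\{0,\dots,N-2\}$ is a \textbf{gap} if at least one pair was skipped between the accepted pairs $j$ and $j+1$.
\end{definition}

\noindent
In this section all subscripts refer to this numbering. Thus $g_j$ is the gradient at the start of the accepted step $s_j$, and $H_j=B_j^{-1}$ is the matrix in force after $j$ acceptances. The current matrix is $H_N$. We put
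\[
P=5(m+1)K,\qquad\ell=\lceil\log_2(m+1)\rceil,\qquad j^-=\max\{0,j-m\}.
\]

Divide all gradients by $M$, which rescales $B_j$ for $j\ge1$, and keep $B_0=I$. Then multiply each triple $(s_j,y_j,g_j)$ by a positive factor so that $y_j^Ts_j=1$. The envelope and the second Wolfe condition give
\begin{equation}\label{eq:norm}
\|y_j\|\le1,\qquad\|s_j\|\le\sqrt K,\qquad|g_j^Ts_j|\ge1/2.
\end{equation}
The matrix $B_j$ is built from the pairs $j^-,\dots,j-1$ and a seed $\sigma_jI$ with $1/K\le\sigma_j\le1$. The only other facts about the run that we need are
\begin{equation}\label{eq:par}
H_jg_j\parallel s_j,\qquad 0\ne H_{j+1}(g_j+y_j)\parallel s_{j+1}\quad\text{if $j\le N-2$ is not a gap}.
\end{equation}

\begin{definition}[Paths and Loops]
A \textbf{path} on $[i,k]$, where $0\le i\le k\le N$, is a sequence of vectors $v_i,\dots,v_k$ with $v_{j+1}=v_j+t_js_j$. We set $t_j=0$ unless $i\le j<k$. The \textbf{energy} of the path is
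\[
\|v_i\|^2+\sum_{j=i}^{k-1}(y_j^Tv_{j+1})^2.
\]
A \textbf{loop} is a path of energy at most $1$ with $v_k=0$ and $k-i\le m+1$. A path is \textbf{admissible} if it is a loop, or if it has energy at most $1$, $k=N$ and $k-i\le m$.
\end{definition}

\begin{lemma}[Path Representation]\label{lem:path}
(i) Every admissible path on $[i,k]$ satisfies $v_j^TB_jv_j\le m+1$ for $i\le j\le k$.

\noindent
(ii) If $x^TB_jx=1/K$, some path on $[j^-,j]$ of energy at most $1$ has $v_j=x$. If also $j<N$ and $x\parallel s_j$, appending $v_{j+1}=0$ makes it a loop.
\end{lemma}

\begin{proof}
By \eqref{eq:B}, $x^TB_+x=\min_t(x-ts)^TB(x-ts)+(y^Tx)^2/y^Ts$. Iterating this identity gives
\begin{equation}\label{eq:var}
x^TB_jx=\min\Big\{\sigma_j\|v_{j^-}\|^2+\sum_{l=j^-}^{j-1}(y_l^Tv_{l+1})^2\Big\},
\end{equation}
where the minimum is over paths on $[j^-,j]$ with $v_j=x$. Since $\sigma_j\ge1/K$, this proves (ii).

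For (i), either $j-i=m+1$ and $v_j=0$, or $j^-\le i$. In the second case, truncate the path at $j$ and extend it back to $j^-$ by the constant vector $v_i$. This adds at most $m$ terms to the sum in \eqref{eq:var}, each at most $\|v_i\|^2\le1$. Since $\sigma_j\le1$, the total is at most $m+1$.
\end{proof}

\noindent
A large eigenvalue of $H_N$ thus yields an admissible path with a large coefficient $t_j$. We will show that this forces many somewhat smaller coefficients earlier in the run, and eventually more than there is room for.

Call $j\in\{0,\dots,N-1\}$ \textit{exceptional} if it is a gap or equals $N-1$. For $U\ge1$, call $j$ \textit{$U$-large} if it is exceptional, or if some loop on an interval $[i,k]$ with $k\in\{j+1,j+2\}$ has $|t_j|>U$. The coefficients of such a loop are supported in $[j-m,j+1]$.

\begin{lemma}[Loops Control All Paths]\label{lem:loop}
If $j$ is not $U$-large, then every admissible path has $|t_j|\le PU$.
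\end{lemma}

\begin{proof}
Write $g=g_j$, $g'=g_j+y_j$, $p=\sqrt{(m+1)K}\ge\sqrt2$, and
\[
G=\frac{\sqrt{g^TH_jg}}{|g^Ts_j|},\qquad G'=\frac{\sqrt{g'^TH_{j+1}g'}}{|g^Ts_j|}.
\]
Every path with $i\le j<k$ satisfies
\begin{equation}\label{eq:id}
t_j\,g^Ts_j=g'^Tv_{j+1}-g^Tv_j-y_j^Tv_{j+1}.
\end{equation}
Suppose the path is admissible, and divide by $|g^Ts_j|$. By the Cauchy-Schwarz inequality, Lemma \ref{lem:path}(i) and \eqref{eq:norm}, the three terms on the right are then at most $\sqrt{m+1}\,G'$, $\sqrt{m+1}\,G$ and $2$ in absolute value.

By \eqref{eq:par} and Lemma \ref{lem:path}(ii), there is a loop ending at $j+1$ with $v_j=H_jg/\sqrt{Kg^TH_jg}$. For this loop, \eqref{eq:id} gives $G/\sqrt K=|t_j|\le U$. As $j$ is not exceptional, there is likewise a loop on $[(j+1)^-,j+2]$ with $v_{j+1}=H_{j+1}g'/\sqrt{Kg'^TH_{j+1}g'}$. For this loop, \eqref{eq:id} gives
\[
G'/\sqrt K\le U+\sqrt{m+1}\,G+2\le(p+3)U.
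\]
An arbitrary admissible path therefore has
\[
|t_j|\le\sqrt{m+1}\,(G+G')+2\le(p^2+4p+2)U\le5p^2U=PU.\qedhere
\]
\end{proof}

\begin{lemma}[Counting Large Indices]\label{lem:count}
Let $J\subseteq\{0,\dots,N-1\}$ have at most $2m^2$ elements, and let $U\ge1$, $w\ge2$, $q\ge1$. Suppose that $q$ admissible paths have coefficient vectors $t^{(1)},\dots,t^{(q)}$ supported in $J$, and that there are indices $j_1<\dots<j_q$ with
\[
|t^{(r)}_{j_r}|\ge P^wU,\qquad t^{(r)}_{j_{r'}}=0\quad\text{for }r'>r.
\]
Then $J$ contains at least $q(w-2)/2$ indices that are $U$-large.
\end{lemma}

\begin{proof}
Let $S$ be the set of $U$-large indices in $J$. By Lemma \ref{lem:loop}, it contains every $j_r$. Let $T$ be the $|S|\times q$ matrix whose columns are the $t^{(r)}$ restricted to $S$, and write $\vol(T)=\sqrt{\det(T^TT)}$. The rows $j_1,\dots,j_q$ form a triangular matrix, so the Cauchy-Binet formula gives $\vol(T)\ge(P^wU)^q$.

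Let $R$ be the lower triangular matrix indexed by $S$ with $R_{jl}=y_j^Ts_l$ for $l\le j$. It has unit diagonal, and $\|R\|\le|S|\sqrt K\le P^2$ by \eqref{eq:norm}. Since $\det R=1$, its $q$ smallest singular values have product at least $P^{-2(|S|-q)}$. Hence
\begin{equation}\label{eq:vol}
\vol(RT)\ge P^{-2(|S|-q)}(P^wU)^q.
\end{equation}

Now take one of the paths, say on $[i,k]$, and any $j\in S$. The sum $\sum_{l\le j}t_ls_l$ equals $0$ if $j<i$, and $v_{j+1}-v_i$ if $i\le j<k$. If $j\ge k$, then $k<N$, the path is a loop, and the sum equals $-v_i$. In every case
\[
\Big|\sum_{l\le j}t_l\,y_j^Ts_l\Big|\le2.
\]
At most $m+1$ terms with $l\notin S$ are nonzero, and each has absolute value at most $\sqrt KPU$ by Lemma \ref{lem:loop}. So every entry of $RT$ is at most $2+(m+1)\sqrt KPU\le P^2U$ in absolute value. As $\sqrt{|S|}\le P^2$, each column has norm at most $P^4U$, and Hadamard's inequality gives $\vol(RT)\le(P^4U)^q$. Comparison with \eqref{eq:vol} yields $wq-2(|S|-q)\le4q$, which is the claim.
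\end{proof}

\begin{theorem}[Quasi-Polynomial Upper Bound]\label{thm:quasi}
Let $f$ be any differentiable function, and stop a run of Algorithm \ref{alg} at any iteration. If every set of $m$ consecutive integers contains at most $d$ gaps, then the current matrix satisfies
\[
\kappa(H_N)\le\big(5(m+1)K\big)^{8d+72\lceil\log_2(m+1)\rceil}.
\]
\end{theorem}

\begin{proof}
We may assume $N\ge1$. Let $x$ be a top eigenvector of $H_N$ with $x^TB_Nx=1/K$, so that $\|H_N\|=K\|x\|^2$. Lemma \ref{lem:path}(ii) gives an admissible path on $[N^-,N]$ with $v_N=x$. We claim that its coefficients satisfy
\begin{equation}\label{eq:claim}
\max_j|t_j|<W:=P^{4d+36\ell-12}.
\end{equation}
Suppose not. Put $D=d+1$ and, for $1\le h\le2\ell$,
\[
J_h=\{j\ge0:N-hm\le j<N\},\qquad U_h=P^{18(2\ell-h)}\ge1.
\]
Since $\ell\le m$, we have $|J_h|\le2\ell m\le2m^2$. We show by induction that $J_h$ contains at least $2^hD$ indices that are $U_h$-large.

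For $h=1$, note that $W=P^{4D+2}U_1$, and apply Lemma \ref{lem:count} to our single path with $w=4D+2$.

Assume the statement for some $h<2\ell$. At most $hd+1\le2^{h-1}D$ indices in $J_h$ are exceptional. So at least $2^{h-1}D$ are $U_h$-large without being exceptional, and we can select $q\ge2^{h-2}D$ of these with the same parity. Each selected $j$ has a loop with $|t_j|>P^{18}U_{h+1}$ and coefficients supported in
\[
[j-m,j+1]\cap\{0,\dots,N-1\}\subseteq J_{h+1}.
\]
These coefficients vanish at all later selected indices, which are at least $j+2$. By Lemma \ref{lem:count} with $w=18$, the set $J_{h+1}$ contains at least $8q\ge2^{h+1}D$ indices that are $U_{h+1}$-large. This completes the induction.

At $h=2\ell$ we obtain $4^\ell\le|J_{2\ell}|\le2\ell m$. This is impossible, because $2^\ell\ge2\ell$ and $2^\ell\ge m+1$. Thus \eqref{eq:claim} holds, and
\[
\|x\|\le1+m\sqrt KW\le(m+1)\sqrt KW.
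\]
Finally, $\|B_N\|\le m+1$ by \eqref{eq:crude}. Therefore $\kappa(H_N)\le(m+1)^3K^2W^2\le P^{8d+72\ell}$.
\end{proof}

\begin{corollary}[Runs Without Gaps]\label{cor:nogap}
The condition number of every inverse Hessian approximation is at most $(5(m+1)K)^{72\lceil\log_2(m+1)\rceil}$ in each of the following settings.
\begin{enumerate}
\item Standard L-BFGS, started from the identity and using OS scaling and strong Wolfe steps, is applied to a $\mu$-strongly convex function with $\beta$-Lipschitz gradient on $\mathbb{R}^n$, and $K=\beta/\mu>1$.
\item Algorithm \ref{alg} is applied to any differentiable function, and it empties the buffer and resets $\gamma=1$ whenever it skips a pair.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first setting, strong convexity gives $a\ge\mu$ and cocoercivity of the gradient gives $b\le\beta$. The method is therefore Algorithm \ref{alg} with envelope $[\mu,\beta]$ and no skips. In the second, each stretch between skips is a fresh run without gaps. Apply Theorem \ref{thm:quasi} with $d=0$.
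\end{proof}

\noindent
\textbf{Remark} For $d<m$, the run of Theorem \ref{thm:lower} stopped after $3d+1$ steps has $d$ gaps and condition number at least $K^{d+1}$. So when $K\ge m+1$ and $\ell\le d<m$, the worst case under the hypothesis of Theorem \ref{thm:quasi} is $K^{\Theta(d)}$ in every dimension $n\ge3$.

\section{Convergence Analysis of Two-Sided L-BFGS}

We return to numbering by iterations. \citet{Li26a} proves global convergence by combining the argument of Zoutendijk with $\cos\theta_k\ge1/\kappa(H_k)$. Theorem \ref{thm:upper} supplies the best possible angle bound for that argument.

\begin{corollary}[Sharp Angle Bound and Global Convergence]
Every iteration of Algorithm \ref{alg} has $\cos^2\theta_k\ge K^{-m}$, and equality can occur when $n\ge3$. If $f\ge f^*$ and $\nabla f$ is $\beta$-Lipschitz on $\{x:f(x)\le f(x_0)\}$, then after any number $T$ of steps,
\[
\sum_{k=0}^{T-1}\|g_k\|^2\le\frac{\beta K^m}{c_1(1-c_2)}\big(f(x_0)-f^*\big).
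\]
\end{corollary}

\begin{proof}
The Kantorovich inequality states that $(x^THx)(x^TH^{-1}x)\le\chi(H)\|x\|^4$ for $H\succ0$. Taking $x=H_k^{1/2}g_k$ gives $\cos^2\theta_k\ge1/\chi(H_k)\ge K^{-m}$. Equality occurs in Theorem \ref{thm:lower}.

The second Wolfe condition gives $(1-c_2)|g_k^Ts_k|\le y_k^Ts_k\le\beta\|s_k\|^2$. Since $|g_k^Ts_k|=\|g_k\|\|s_k\|\cos\theta_k$, it follows that $\|s_k\|\ge(1-c_2)\|g_k\|\cos\theta_k/\beta$. The first Wolfe condition then gives
\[
f(x_k)-f(x_{k+1})\ge\frac{c_1(1-c_2)}\beta\|g_k\|^2\cos^2\theta_k.
\]
Summing over $k$ proves the claim.
\end{proof}

\section{Discussion}

Theorems \ref{thm:upper} and \ref{thm:lower} determine exactly what the envelope guarantees in dimension three and higher. For the parameters $m=10$, $\epsilon=10^{-4}$, $M=10^4$ of the Rosenbrock experiment in \citet{Li26a}, the constants of \citet{Li26a,Li26b} exceed $e^{100000}$, the bound \eqref{eq:zht} is about $1.1\times10^{89}$, and the true worst case is about $4\times10^{80}$. Since this last value is attained, the envelope alone cannot account for moderate condition numbers in practice.

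Theorem \ref{thm:quasi} identifies a second source of control, namely that consecutive stored pairs share a gradient. Skipping breaks this link, and each break can cost a factor of $K$. Clearing the memory at a skip removes the exponential dependence on $m$ at no extra cost per iteration, although it discards curvature information. We have not tested this variant numerically.

We did not optimize the constants $8$ and $72$. Theorem \ref{thm:quasi} improves on Theorem \ref{thm:upper} only for memory depths far above those in common use, so it should be read as a statement about growth in $m$. We also leave undetermined whether its $\log m$ term is needed under strong Wolfe line searches, and what the exact constant is when $n=2$.

\end{document}
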